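# Capture basins among polyhedral obstacles: sharp level-set error bounds for one player, undecidability for two players in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bokanowski, Forcadel, and Zidani represent a state-constrained capture basin as the zero sublevel set of a Lipschitz function, which they approximate at rate 1/2 without any controllability assumption. We ask whether the basin inherits a rate when the dynamics do not depend on the state and the constraints and target are polyhedral. For one player with a ball of velocities, a constraint set made of $m$ convex polyhedra, and distance functions as level-set data, an error $\varepsilon$ on the function gives locally an error $O(\varepsilon^{2^{-m}})$ on the basin. This exponent is attained in $\mathbb R^3$. For two players in $\mathbb R^3$, whose control sets are a cuboctahedron and a cube, we construct one rational polyhedral obstacle for which membership in the finite-horizon capture basin is undecidable. For this game the sublevel sets converge to the basin more slowly than every computable rate, and no algorithm approximates the basin to a prescribed Hausdorff accuracy.

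**Key words.** capture basin, state constraints, level-set method, differential games, error bounds, undecidability

**AMS subject classifications.** 93B03, 49N70, 49L25, 65M15, 03D35

## 1. Introduction

This paper concerns the last step of the level-set method for reachability, in which a set is recovered from an approximate value function. Our aim is to determine how much accuracy this step can lose when no controllability is assumed.

To isolate the effect of the state constraints, we consider the simplest dynamics,

$$\dot y(\theta)=\alpha(\theta)+\beta(\theta),\qquad \alpha(\theta)\in A,\quad \beta(\theta)\in B,\qquad y(0)=x, \tag{1.1}$$

where $A,B\subset\mathbb R^d$ are nonempty, compact, and convex. The second player chooses a measurable control $\beta$. The first uses a nonanticipative strategy, so that $\alpha$ on $[0,\theta]$ depends only on $\beta$ on $[0,\theta]$. The one-player problem is the case $B=\{0\}$.

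Let $\mathcal C\subset\mathcal K$ be closed sets. The capture basin $\mathrm{Cap}(t)$ consists of the points $x$ from which some strategy ensures $y([0,t])\subset\mathcal K$ and $y(t)\in\mathcal C$ for every $\beta$. Given Lipschitz functions $g$ and $\vartheta_0$ with

$$\mathcal K=\{g\le0\},\qquad \mathcal C=\{\vartheta_0\le 0\}, \tag{1.2}$$

Bokanowski, Forcadel, and Zidani [7] study

$$\vartheta(x,t)=\inf_{\text{strategies}}\ \sup_\beta\ \max\Big(\vartheta_0(y(t)),\ \max_{\theta\in[0,t]}g(y(\theta))\Big).$$

This function solves an obstacle problem $\min(\partial_t\vartheta+H(\nabla\vartheta),\vartheta-g)=0$, and $\mathrm{Cap}(t)=\{\vartheta(\cdot,t)\le0\}$. See [9, 13] for the role of convexity in this identity. After truncation of the data, monotone schemes approximate $\vartheta$ with error $O((\Delta x+\Delta t)^{1/2})$ [7, Theorem 5].

The experiments in [7] also measure the Hausdorff error of the computed front, for which no estimate is given. For a fixed time $t$ and a compact window $D$, the relevant quantity is

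$$\mathcal E(\varepsilon):=\sup\{d(x,\mathrm{Cap}(t)):\ x\in D,\ \vartheta(x,t)\le\varepsilon\}. \tag{1.3}$$

Indeed, if $|v-\vartheta(\cdot,t)|\le\varepsilon$ on $D$, the outer approximation $\{x\in D:v(x)\le2\varepsilon\}$ exceeds the basin by a distance between $\mathcal E(\varepsilon)$ and $\mathcal E(3\varepsilon)$. By compactness, $\mathcal E(\varepsilon)\to0$ as $\varepsilon\to0$. We find the optimal exponent of this convergence for Zermelo's navigation problem with a constant current and polyhedral data. We then show that, with two players, there need not be any computable rate.

Rates for state-constrained reachable sets are known under inward pointing conditions [5]. Viability algorithms converge without such conditions, also for games [10], but come with no general rate. Later estimates for the obstacle equation, such as [6], concern the value function.

On the side of lower bounds, shortest paths among polyhedra in $\mathbb R^3$ are NP-hard [8], as is a related two-player problem [1]. Reif and Tate [18] proved exponential-time hardness for a pursuit game between two bodies among polyhedral obstacles in space. Undecidability is known for discontinuous, piecewise constant vector fields in $\mathbb R^3$ over an unbounded horizon [3], and for discrete-time linear systems with nonconvex control sets [11]. In our game the dynamics are constant, both control sets are convex, the horizon is finite, and the whole state has dimension three. We know of no earlier undecidability result in this setting.

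The results are stated in section 2, and section 3 treats one player. The obstacle for the game is built in section 4 and analyzed in section 5.

**Notation.** The Euclidean norm is $|\cdot|$, and $e_1,e_2,e_3$ is the canonical basis of $\mathbb R^3$. We write $d(x,Z)$ for the distance to $Z$ and $d_Z$ for the signed distance. A polytope is a bounded convex polyhedron. The letter $C$ denotes constants that may change from line to line.

## 2. Main results

We work under the following assumption.

**(H)** The set $\mathcal K$ is a union of $m$ closed convex polyhedra, and $\mathcal C\subset\mathcal K$ is a nonempty finite union of closed convex polyhedra.

**Theorem 1** (one player). *Let $B=\{0\}$, $g=d_{\mathcal K}$, and $\vartheta_0=d_{\mathcal C}$.*

(i) *Assume* (H), *and fix $t$ and $D$ with $\mathrm{Cap}(t)\neq\emptyset$. If $A$ is a Euclidean ball, there is $C$ such that*
$$\mathcal E(\varepsilon)\le C\varepsilon^{2^{-m}}\qquad\text{for }0<\varepsilon\le1 .$$
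*If $A$ is a polytope, then $\mathcal E(\varepsilon)\le C\varepsilon$.*

(ii) *Let $A\subset\mathbb R^3$ be the unit ball centered at $(2,0,0)$. For every $m\ge1$ there are $\mathcal K,\mathcal C$ satisfying* (H), *a time $t$ with $\mathrm{Cap}(t)\ne\emptyset$, and a ball $D$ such that*
$$\mathcal E(\varepsilon)\ge\varepsilon^{2^{-m}}\qquad\text{for }0<\varepsilon\le1 .$$

*Remark 1.* The dynamics in (ii) are those of the swimmer in [7, Example 3], placed in $\mathbb R^3$. With six convex pieces, the error on the basin is still at least $1/2$ when $\varepsilon=2^{-64}$.

For two players we fix, once and for all,

$$A=\{a\in[-1,1]^3:\ |a_1|+|a_2|+|a_3|\le2\},\qquad B=[-1,1]^3. \tag{2.1}$$

The obstacle equation then reads

$$\min\Big(\partial_t\vartheta-\min_{1\le i\le3}|\partial_{x_i}\vartheta|,\ \vartheta-g\Big)=0. \tag{2.2}$$

We take $\mathcal C=\mathcal K$, so the first player only has to avoid the obstacle until time $t$. Let $x^*=(3/4,1,1)$.

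**Theorem 2** (two players). *Assume* (2.1), *and let $S\subset\mathbb N$ be recursively enumerable. There are a finite union $\mathcal O\subset\mathbb R^3$ of polytopes with rational vertices and constants $T,c>0$ with the following property. For $\mathcal C=\mathcal K=\overline{\mathbb R^3\setminus\mathcal O}$, every $t\ge T$, and every $n\in\mathbb N$,*

$$n\notin S\ \Longrightarrow\ 2^{-n}x^*\in\mathrm{Cap}(t),\qquad n\in S\ \Longrightarrow\ d\big(2^{-n}x^*,\mathrm{Cap}(t)\big)\ge c\,4^{-n}.$$

**Theorem 3** (no computable rate). *There is one game of the form given by Theorem 2 such that, for every $t\ge T$ and $D=[0,1]^3$, the following hold.*

(i) *No algorithm decides whether a given rational point belongs to $\mathrm{Cap}(t)$.*

(ii) *No algorithm, given $k$, returns a finite set of rational points within Hausdorff distance $2^{-k}$ of $\mathrm{Cap}(t)\cap D$.*

(iii) *Let $g,\vartheta_0$ be any Lipschitz functions satisfying* (1.2). *For every computable sequence of positive rationals $\omega_k$ decreasing to $0$, we have $\mathcal E(2^{-k})\ge\omega_k$ for all sufficiently large $k$.*

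*Remark 2.* The estimate of [7, Theorem 5] applies to (2.2). Theorem 3 shows that it has no counterpart for the basin, whatever the algorithm. If the cube $B$ is replaced by $\{0\}$, Theorem 1(i) gives $\mathcal E(\varepsilon)\le C\varepsilon$ for the same obstacle, with distance functions as data.

*Remark 3.* Theorem 2 covers every set $S$ that could occur. For rational data $\vartheta$ is computable, so the condition $\vartheta(2^{-n}x^*,t)>0$ is recursively enumerable in $n$.

*Remark 4.* Add a coordinate with $\dot y_4=1$, and take the constraint set $\mathcal K\times\mathbb R$ and the target $\mathcal K\times[T,\infty)$. The minimal time from $(2^{-n}x^*,0)$ is then $T$ if $n\notin S$ and $+\infty$ otherwise. Finiteness of the minimal time is therefore undecidable in $\mathbb R^4$.

### 2.1. Some comments

The repeated square roots in Theorem 1 are familiar from conic optimization [15, 19]. Part (i) is a reduction to a known error bound of that theory, whose short proof we include.

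The proof of Theorem 2 borrows three ideas. Counters are stored in prime exponents, as in Minsky [17]. Infinitely many steps fit into a finite time by geometric shrinking, as in Asarin and Maler [2]. The first player moves on axis-parallel segments, each ending inside the next; such configurations come from the theory of separate convexity [4, 16]. What has to be constructed is a static obstacle that makes the players carry out and check a computation with only one real number, the scale, as memory.

The set $\mathcal K$ in Theorem 2 is the closure of its interior, but the pieces of $\mathcal O$ touch each other and the state slides along their faces. We make no claim about generic obstacles. We also leave open the case of two players in the plane.

## 3. Proof of the result for one player

Let $\Lambda=\{(\sigma,w)\in\mathbb R\times\mathbb R^d:|w|\le\sigma\}$. Consider a system in an unknown $z$, made of finitely many linear inequalities and $l$ constraints $F_k(z)\in\Lambda$ with $F_k$ affine. We call $z$ an $\varepsilon$-solution if it violates each inequality by at most $\varepsilon$ and $d(F_k(z),\Lambda)\le\varepsilon$ for all $k$.

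**Lemma 1** (see [15]). *If the system has a solution, then every $\varepsilon$-solution in a given bounded set lies within $C\varepsilon^{2^{-l}}$ of a solution.*

*Proof.* We may assume that $\varepsilon$ is small. The case $l=0$ is Hoffman's bound [14]. By that bound we may also assume, replacing $\varepsilon$ by $C\varepsilon$, that $z$ belongs to the polyhedron $P$ defined by the linear inequalities.

If some $z^\circ\in P$ has every $F_k(z^\circ)$ in the interior of $\Lambda$, then $(1-C\varepsilon)z+C\varepsilon z^\circ$ is a solution for a suitable $C$.

Otherwise, separation and the self-duality of $\Lambda$ give $\lambda_k\in\Lambda$, with $\lambda_1\neq0$ say, such that $\sum_k\lambda_k\cdot F_k\le0$ on $P$. At every solution, $F_1$ thus belongs to $\Lambda\cap\lambda_1^\perp$, which is $\{0\}$ or a half-line. At $z$ each term of the sum is at least $-C\varepsilon$, so $|\lambda_1\cdot F_1(z)|\le C\varepsilon$.

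It follows that $F_1(z)$ is within $C\sqrt\varepsilon$ of $\Lambda\cap\lambda_1^\perp$. This is clear if $\lambda_1$ is interior to $\Lambda$. If $\lambda_1=(1,-\xi)$ with $|\xi|=1$, it follows from the inequality
$$|w-(w\cdot\xi)\xi|^2\le2\sigma(\sigma-w\cdot\xi)\qquad\text{on }\Lambda .$$
Replace the first cone by the polyhedron $\Lambda\cap\lambda_1^\perp$ and apply induction with $C\sqrt\varepsilon$ in place of $\varepsilon$. ∎

*Proof of Theorem 1.* (i) Write $\mathcal K=\bigcup_{j=1}^mK_j$, and let $K_j'$ be the closed $2\varepsilon$-neighborhood of $K_j$. If $x\in D$ and $\vartheta(x,t)\le\varepsilon$, some trajectory $y$ from $x$ stays in $\bigcup K_j'$ and ends within $2\varepsilon$ of a convex piece $\mathcal C'$ of $\mathcal C$.

Set $\theta_0=0$, choose $K'_{j_1}\ni x$, and let $\theta_1$ be the last time at which $y\in K'_{j_1}$. If $\theta_1<t$, choose a set $K'_{j_2}$ visited at times decreasing to $\theta_1$, let $\theta_2$ be the last time at which $y\in K'_{j_2}$, and continue. The indices are distinct, so $\theta_l=t$ for some $l\le m$. Since $A$ is convex, $z_k=y(\theta_k)$ and $t_k=\theta_k-\theta_{k-1}$ form a $C\varepsilon$-solution of

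$$z_{k-1},z_k\in K_{j_k},\quad z_k-z_{k-1}\in t_kA,\quad t_k\ge0\quad(1\le k\le l),\qquad \sum_k t_k=t,\quad z_l\in\mathcal C'. \tag{3.1}$$

Conversely, an exact solution of (3.1) defines an admissible polygonal trajectory, so that $z_0\in\mathrm{Cap}(t)$.

There are finitely many systems (3.1), and the approximate solutions above stay in a bounded set. By compactness, the systems without an exact solution do not occur when $\varepsilon$ is small. Lemma 1 applies to the others, with at most $m$ cones if $A$ is a ball and with none if $A$ is a polytope.

(ii) Write $x=(-\sqrt3\,\tau,w)$ with $w\in\mathbb R^2$. Let $\xi_j=(1,0)$ for odd $j$ and $\xi_j=(0,1)$ for even $j$. Put $P_0=0$ and $P_j=\xi_1+\dots+\xi_j$, and define

$$K_j=\{j-1\le\tau\le j,\ \ (w-P_{j-1})\cdot\xi_j\ge\tau-j+1\},\qquad\mathcal C=\{0\},\qquad t=2m/\sqrt3 .$$

Every velocity $(a_1,a')\in A$ satisfies $a_1\ge1$ and $|a'|\le a_1/\sqrt3$. Equality holds in the last inequality exactly on the circle $a_1=3/2$, $|a'|=\sqrt3/2$. A trajectory ending at $0$ is therefore the graph of a 1-Lipschitz function $w(\tau)$ with $w(0)=0$.

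If this trajectory is admissible, induction on $j$ forces $w(\tau)=P_{j-1}+(\tau-j+1)\xi_j$ on $[j-1,j]$. Each of these legs takes time $2/\sqrt3$. Hence $\mathrm{Cap}(t)$ is the single point $(-\sqrt3\,m,P_m)$. Let $D$ be the closed unit ball around it.

Now set $\delta_0=\varepsilon$ and $\delta_j=(2\delta_{j-1}-\delta_{j-1}^2)^{1/2}\in[\sqrt{\delta_{j-1}},1]$. Let $w$ interpolate linearly the values $w(j)=P_j+\delta_j\xi_{j+1}$. On $[j-1,j]$ its derivative is the unit vector $(1-\delta_{j-1})\xi_j+\delta_j\xi_{j+1}$, and both ends of this leg lie in $K_j$. We obtain a trajectory of duration $t$ in $\mathcal K$. It ends at distance $\varepsilon$ from $\mathcal C$ and starts at distance $\delta_m\ge\varepsilon^{2^{-m}}$ from $\mathrm{Cap}(t)$. ∎

## 4. Construction of the obstacle

### 4.1. Chains of integers

For a finite set $M$ of integers $\ge2$, let $\langle M\rangle$ be the set of products of elements of $M$, repetitions and the empty product being allowed. Consider such sets $M_0\neq\emptyset,M_1,\dots,M_r$, positive integers $b_1,\dots,b_r$, and

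$$G=\bigcup_{\nu=1}^r b_\nu\langle M_\nu\rangle. \tag{4.1}$$

A *chain* is a sequence $N_0,N_1,\dots$ in $G$ with $N_{k+1}/N_k\in M_0$ at every step.

Every recursively enumerable set $S$ is the halting set of a counter machine [17]. Such a machine has finitely many states and counters, and it starts with counters $(n,0,\dots,0)$ in a nonhalting state $q_0$. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

**Lemma 2.** *For every counter machine there are $M_0$ and a set $G$ of the form* (4.1) *such that an infinite chain starts at $2^n$ if and only if the machine does not halt on $n$. If it halts after $\tau$ steps, a chain with at least $\tau$ steps starts at $2^n$.*

*Proof.* View the program as a directed graph on its states, each arc $a$ carrying the vector $w_a$ that it adds to the counters. Insert a new state in the middle of every arc, so that no arc is a loop. Mark the state inserted in a zero branch with the counter being tested.

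Call a configuration *valid* if its state is not halting, its counters are nonnegative, and the counter marking its state, if any, is zero. The paths through valid configurations are exactly those that follow the computation.

Assign distinct odd primes $\pi_a$ to the arcs, and let $M_0$ be the set of these primes. To $N=2^n\prod_a\pi_a^{z_a}$ associate the two vectors

$$\mathbf 1_{q_0}+\sum_az_a\big(\mathbf 1_{\mathrm{end}(a)}-\mathbf 1_{\mathrm{start}(a)}\big),\qquad (n,0,\dots,0)+\sum_az_aw_a .$$

Put $N$ in $G$ if the first vector is the indicator $\mathbf 1_q$ of a state, and $q$ together with the second vector is a valid configuration. If both $N$ and $\pi_aN$ lie in $G$, then $a$ starts at $q$, since otherwise a negative entry would appear. Chains from $2^n$ therefore correspond to valid paths.

The exponent vectors of the elements of $G$ form a finite union of sets defined by linear equations and inequalities over $\mathbb N$. Such a set is a finite union of translates of finitely generated monoids of nonnegative integer vectors [12]. This gives (4.1). ∎

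### 4.2. A planar picture

Fix $M_0$ and $G$ as in (4.1). For $p=(u,v)\in\mathbb R^2$ and $s\ge0$, put

$$X(p,s)=(su,sv,s).$$

When $s>0$, we call $p$ the *projection* of this point and $s$ its *scale*. A motion along $e_1$ or $e_2$ projects to a horizontal or vertical motion and preserves the scale. A motion along $e_3$ projects to a radial motion, and going from $p$ to $p/\lambda$ multiplies the scale by $\lambda$. The integer $N$ will be represented by the scale $1/N$.

Let $\mu^*=\max M_0$. Choose an integer $L\ge4$ with $\mu\le L-2$ for every $\mu\in M_1\cup\dots\cup M_r$. Set $Q_\nu=(u_\nu,v_\nu)=(L^\nu,L^{2\nu})$ for $0\le\nu\le r$, so that $Q_0=(1,1)$. The following table defines the *wires* and a compact part of their union, the *track*. The last three rows, for $1\le\nu\le r$, form *test $\nu$*.

| Wire | Part in the track |
|---|---|
| $[1/\mu^*,2]\times\{1\}$ | all |
| $\{1/\mu\}\times[1/\mu,\infty)$, $\mu\in M_0$ | $v\le1$ |
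| $\{\lambda Q_0:0<\lambda\le1\}$ | $\lambda\ge1/\mu^*$ |
| $\{2\}\times(-\infty,v_r]$ | $v\ge1$ |
| $\mathbb R\times\{v_\nu\}$ | $2\le u\le(L-1)u_\nu$ |
| $\{\mu u_\nu\}\times(-\infty,\mu v_\nu]$, $\mu\in M_\nu$ | $v\ge v_\nu$ |
| $\{\lambda Q_\nu:\lambda\ge1\}$ | $\lambda\le\max(M_\nu\cup\{1\})$ |

No wire of one test meets the track of another. Indeed, let $\nu<\nu'$. The track of test $\nu$ lies in $\{u<u_{\nu'},\,v<v_{\nu'}\}$, which the wires of test $\nu'$ avoid. The track of test $\nu'$ lies in $\{v\ge v_{\nu'},\,v/u>L^{\nu}\}$, which the wires of test $\nu$ avoid.

Consequently, the points of the track lying on two wires are exactly the *nodes* in the next table. We orient the track as follows:

- on $v=1$, away from $Q_0$;
- on $u=1/\mu$, downward;
- on the diagonal, toward $Q_0$;
- on the other horizontal and vertical wires, rightward and upward;
- on the ray of test $\nu$, toward $Q_\nu$.

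The nodes and the *terminals* $((L-1)u_\nu,v_\nu)$ cut the track into oriented *edges*.

Each row below prescribes a vertex $\beta$ of the cube, to be played by the second player. The last column is explained after the table. "In" and "out" are the radial directions, and a direction in brackets is not that of a wire.

| Node | $\beta$ | Sides of the sector |
|---|---|---|
| $Q_0$, first option | $(-,+,-)$ | left, [out] |
| $Q_0$, second option | $(+,+,-)$ | right, [up] |
| $(1/\mu,1)$, $\mu\in M_0\setminus\{\mu^*\}$ | $(-,-,+)$ | down, left |
| $(1/\mu^*,1)$ | $(-,-,+)$ | down, [left] |
| $(1/\mu,1/\mu)$, $\mu\in M_0$ | $(+,-,-)$ | out, [down] |
| $(2,1)$ | $(+,+,-)$ | up, [right] |
| $(2,v_\nu)$, $1\le\nu<r$ | $(+,+,-)$ | right, up |
| $(2,v_r)$ | $(+,+,-)$ | right, [up] |
| $Q_\nu$, $\nu\ge1$ | $(+,-,+)$ | right, [in] |
| $(\mu u_\nu,v_\nu)$, $\nu\ge1$, $\mu\in M_\nu$ | $(+,+,-)$ | right, up |
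| $\mu Q_\nu$, $\nu\ge1$, $\mu\in M_\nu$ | $(-,+,+)$ | in, [up] |

In each row we can write $\beta_i=\beta_j=-\beta_k$ with $\{i,j,k\}=\{1,2,3\}$. If $p$ is the node and $\rho=X(p,1)$, define the linear forms

$$\ell_i(x)=\beta_i(\rho_kx_i-\rho_ix_k),\qquad \ell_j(x)=\beta_j(\rho_kx_j-\rho_jx_k). \tag{4.2}$$

The set $\{\ell_i\ge0,\ \ell_j\ge0,\ x_3>0\}$ projects onto a sector with vertex $p$ and angle less than $\pi$. Its sides $\ell_j=0$ and $\ell_i=0$ point along the projections of the motions in the directions $\beta_ie_i$ and $\beta_je_j$, respectively. These are the sides listed. A node is a *fork* if both sides are edges.

### 4.3. The polytopes

To every edge $[p,p']$ we attach the closed triangle with vertices $p$, $p'$, and $p+\eta\zeta$. Here $\eta>0$ is a small rational number, and the rational vector $\zeta$ is chosen as follows.

- At a fork, $\zeta$ is the direction of the other outgoing edge.
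- Otherwise, $\zeta$ lies slightly beyond the bracketed side. Thus the angle of the triangle at $p$ is slightly larger than the sector and contains no wire direction except that of the edge. This is possible because the other wire at $p$ ends there, on the side opposite to the sector.

We add one more triangle, the *spike*, with vertices $(7/8,1)$ and $(7/8\pm\eta,1-\eta)$. For each test we also take two closed squares of side $\eta$, the *gates*. The gate $W_\nu$ is centered at $(\frac32u_\nu,v_\nu)$, and $W'_\nu$ is centered at the terminal.

With $s_\nu=1/b_\nu$, define

$$\mathcal O=\bigcup_{\text{triangles }\Delta}X(\Delta\times[0,L])\ \cup\ \bigcup_{\nu=1}^rX(W_\nu\times[s_\nu,L])\ \cup\ \bigcup_{\nu=1}^rX(W'_\nu\times[0,s_\nu]).$$

Each piece is a polytope with rational vertices. Let $\mathcal K=\overline{\mathbb R^3\setminus\mathcal O}$.

**Lemma 3.** *For $\eta$ small enough, $\mathcal K$ contains the half-space $\{x_3\le0\}$. It also contains $X(p,s)$ for every $p$ on a wire and every $s>0$, provided that $s\le s_\nu$ if $p\in W_\nu$ and $s\ge s_\nu$ if $p\in W_\nu'$.*

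*Proof.* The first claim holds because $\mathcal O\subset\{x_3\ge0\}$.

An edge $[p,p']$ meets other wires only at its ends. As $\eta\to0$, its triangle shrinks to the edge, and the angle at $p'$ tends to zero. For small $\eta$ the triangle therefore meets the wires only in $[p,p']$ and, at a fork, in $[p,p+\eta\zeta]$. Along the latter segment it lies on the same side of the other edge as that edge's own triangle. The spike meets the wires only at its apex. The gates are disjoint, contain no node, and each meets only its own horizontal wire.

Thus, outside a finite set, every point of a wire has one side free of triangles. If the conditions on $s$ hold strictly, $X(p,s)$ is then a limit of points outside $\mathcal O$. The remaining cases follow because $\mathcal K$ is closed. ∎

We fix such an $\eta$ from now on.

## 5. Proofs of the results for two players

The next lemma shows that the second player can push the state along the track, leaving the first player a choice only at the forks. The *lift* of an edge from $X(p,s)$ is the axis-parallel segment that starts there and projects onto the edge.

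**Lemma 4.** *Suppose that the state is $X(p,s)$ with $p$ a node, and that the second player holds a control $\beta$ prescribed at $p$. Assume that the lifts of the corresponding outgoing edges have scales in $(0,L)$. Unless it leaves $\mathcal K$ first, the state follows one of these lifts at unit speed to its end.*

*Proof.* For $\beta\in\{-1,1\}^3$ and $\alpha\in A$,

$$\beta_h\dot y_h\ge0\quad(h=1,2,3),\qquad \beta\cdot\dot y\ge1. \tag{5.1}$$

Since $\beta_j=-\beta_k$, we have $\frac{d}{d\theta}\ell_j(y)=\rho_k\beta_j\dot y_j+\rho_j\beta_k\dot y_k$, a sum of two nonnegative terms. Hence $\ell_j(y)$ is nondecreasing, and so is $\ell_i(y)$. Both start from zero.

If $\ell_j(y)$ vanishes on an interval, then $\dot y_j=\dot y_k=0$ there. This forces $|\alpha_j|=|\alpha_k|=1$, hence $\alpha_i=0$ and $\dot y=\beta_ie_i$. The same holds with $i$ and $j$ exchanged.

Near $p$, every point of the sector that is not on an outgoing edge is interior to a triangle. A trajectory in $\mathcal K$ therefore projects to an outgoing edge at some small positive time, say to the edge $\ell_j=0$. By monotonicity, $\ell_j(y)=0$ up to that time, so the state has followed the lift.

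At every interior point of this edge, its triangle contains a small open half-disc on the side $\ell_j>0$. Thus $\ell_j(y)$ cannot become positive before the end of the edge. ∎

**Proposition 1.** *There are $T,c>0$ such that the following hold for every positive integer $N$.*

(i) *If an infinite chain starts at $N$, then $x^*/N\in\mathrm{Cap}(t)$ for all $t\ge0$.*

(ii) *If a chain with $l$ steps starts at $N$, then $\vartheta(x^*/N,t)\le2\kappa\,2^{-l}$ for all $t\ge0$, where $\kappa$ is a Lipschitz constant of $g$ and $\vartheta_0$.*

(iii) *If no infinite chain starts at $N$, then $d(x^*/N,\mathrm{Cap}(t))\ge c/N^2$ for all $t\ge T$.*

*Proof.* We proceed in three steps.

*Step 1. A strategy for the first player.* Call *piece* a segment, half-line, or line parallel to some $e_i$. By playing $\alpha_i=0$ and $\alpha_h=-\beta_h$ for $h\ne i$, the first player keeps the state on a piece until it reaches an endpoint. He then changes to a prescribed piece containing that endpoint in its relative interior. This rule is nonanticipative. It remains to prescribe the pieces.

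Let $(N_k)$ be an infinite chain starting at $N$. At stage $k$ put $s=1/N_k$ and $\mu=N_{k+1}/N_k$. The main piece of the stage is

$$[s/\mu,2s]\times\{s\}\times\{s\}.$$

It contains $sx^*$ and $X(Q_0,s)$ in its relative interior.

At its left end, change to $\{s/\mu\}\times[s/\mu,\infty)\times\{s\}$. At the end of this half-line, change to $\{s/\mu\}\times\{s/\mu\}\times[s/\mu,\infty)$. The end of the latter is $X(Q_0,1/N_{k+1})$, where stage $k+1$ begins.

At the right end of the main piece, use $N_k\in G$ to write $N_k=b_\nu\mu_1\cdots\mu_q$ with $\mu_1,\dots,\mu_q\in M_\nu$. Change to $\{2s\}\times(-\infty,sv_\nu]\times\{s\}$. Then, for $h=1,\dots,q$ and with $\sigma=s\mu_1\cdots\mu_{h-1}$, use in turn

$$\begin{gathered}(-\infty,\sigma\mu_hu_\nu]\times\{\sigma v_\nu\}\times\{\sigma\},\\ \{\sigma\mu_hu_\nu\}\times(-\infty,\sigma\mu_hv_\nu]\times\{\sigma\},\\ \{\sigma\mu_hu_\nu\}\times\{\sigma\mu_hv_\nu\}\times(-\infty,\sigma\mu_h].\end{gathered}$$

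Finish on the full line $\mathbb R\times\{s_\nu v_\nu\}\times\{s_\nu\}$.

All these pieces lie in $\mathcal K$ by Lemma 3. Indeed, $W_\nu$ is met only at scales at most $s_\nu$, and $W_\nu'$ only at scale $s_\nu$.

If there are infinitely many changes, the stage tends to infinity and the points of change tend to $0$. Should their times have a finite limit, the state is then at $0$, and the first player stays from then on along the $x_1$-axis, which lies in $\mathcal K$. This proves (i).

For (ii), use the same strategy up to stage $l$. At that stage stay on the line $\mathbb R\times\{s\}\times\{s\}$, where $s=1/N_l\le2^{-l}$. This line is within $2s$ of the $x_1$-axis, hence of $\mathcal K$.

*Step 2. A winning control for the second player.* Let $0<s\le2$, and suppose that no infinite chain starts at $1/s$. This includes the case where $1/s$ is not an integer. We claim that, from $X(Q_0,s)$, every strategy can be forced out of $\mathcal K$ within a time $T_0$ independent of $s$.

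Fix a strategy. We construct $\beta$ one edge at a time: hold the prescribed value, and change it when the response reaches the next node. By nonanticipativity, the change does not alter the earlier trajectory. At $Q_0$, choose the first option if the inverse of the current scale belongs to $G$, and the second otherwise. Suppose that the state stays in $\mathcal K$.

By Lemma 4, the first option brings the state back above $Q_0$, with its scale divided by some $\mu\in M_0$. Since there is no infinite chain, after finitely many rounds the scale $\sigma$ satisfies $1/\sigma\notin G$. The second option then brings the state to $X(Q_\nu,\sigma)$ for some $\nu\ge1$.

On each departure from $Q_\nu$ the state crosses the center of $W_\nu$, so its scale must be at most $s_\nu\le1$. It then either returns above $Q_\nu$ with its scale multiplied by some $\mu\in M_\nu$, or reaches the terminal. In particular all scales stay below $L$, as Lemma 4 requires.

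Each return at least doubles the scale, so the terminal is eventually reached. There the gate $W'_\nu$ requires a scale at least $s_\nu$, so the scale equals $s_\nu$. It follows that $1/\sigma\in b_\nu\langle M_\nu\rangle\subset G$, a contradiction.

Each round, and the passage from $Q_0$ to $Q_\nu$, lasts at most $C$ times its initial scale. These scales first decrease geometrically from at most $2$, and then increase geometrically while staying below $L$. Their sum is bounded independently of $s$, which proves the claim.

*Step 3. Nearby initial points.* Suppose that no infinite chain starts at $N$, and set $s=1/N$. The edge leaving $Q_0$ to the left contains $[1/2,1]\times\{1\}$, and its triangle lies above it. The interior of this triangle therefore contains $[2/3,7/8]\times(1,1+\eta')$ for some $\eta'>0$.

Choose $0<c\le1/3$, independent of $N$, so that every $x$ with $|x-sx^*|\le cs$ projects into $(2/3,7/8)\times(1-\eta,1+\eta')$. Let $x\in\mathcal K$ satisfy $|x-sx^*|\le c/N^2$, and let the second player start with $\beta=(1,1,-1)$.

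By (5.1), both coordinates $u,v$ of the projection are nondecreasing. As long as $u\le7/8$ and the state is in $\mathcal K$, the triangle forces $v\le1$, whence

$$x_2\le y_2\le y_3\le x_3 . \tag{5.2}$$

Together with $\beta\cdot\dot y\ge1$, this gives $y_1(\theta)-x_1\ge\theta-(x_3-x_2)$. So $u$ reaches $7/8$ within a bounded time. At that moment $1-\eta<v\le1$, and the spike forces $v=1$.

From there the argument of Lemma 4 applies to the nondecreasing quantity $y_2-y_3$, because the same triangle lies above the edge. The state moves with velocity $e_1$ to $X(Q_0,s')$.

By (5.2), $|s'-1/N|\le1/(3N^2)$, so $|1/s'-N|<1$. Either $1/s'=N$ or $1/s'$ is not an integer. Step 2 applies in both cases. Hence $x\notin\mathrm{Cap}(t)$ for $t\ge T:=T_0+C$. Points outside $\mathcal K$ are not in $\mathrm{Cap}(t)$ either, and (iii) follows. ∎

*Proof of Theorem 2.* Apply Lemma 2 to a machine with halting set $S$, construct $\mathcal O$ as in section 4, and use Proposition 1(i) and (iii) with $N=2^n$. ∎

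*Proof of Theorem 3.* Choose a machine that acts as follows on the input $n=2^i(2j+1)$. It runs the $i$th program of a standard enumeration on $j$. If that program returns an integer $l$, the machine makes at least $l$ further steps and halts. Its halting set $S$ is not recursive. Consider the game constructed from this machine.

Assertion (i) follows from Theorem 2. An algorithm as in (ii), run with $2^{-k}<c4^{-n}/3$, would distinguish the two cases of Theorem 2 and hence decide $S$. This proves (ii).

For (iii), choose a computable strictly increasing function $\varphi:\mathbb N\to\mathbb N$ with $\omega_{\varphi(j)}\le2^{-j^2}$. Let $i$ be the index of a program computing $j\mapsto\varphi(j+1)+j$. Given a large $k$, take $j$ with $\varphi(j)\le k<\varphi(j+1)$, and set $n=2^i(2j+1)$.

The machine halts on $n$ after at least $\varphi(j+1)+j$ steps. Lemma 2 and Proposition 1(ii) give, for $k$ large,

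$$\vartheta(2^{-n}x^*,t)\le2\kappa\,2^{-\varphi(j+1)-j}\le2^{-k}.$$

Since $n\in S$ and $i$ is fixed, Theorem 2 yields, again for $k$ large,

$$\mathcal E(2^{-k})\ge c\,4^{-2^i(2j+1)}\ge2^{-j^2}\ge\omega_{\varphi(j)}\ge\omega_k .\qquad∎$$
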